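# The Price of an Unknown Bandwidth in Kernel Thinning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The splitting stage of generalized kernel thinning (KT; Dwivedi and Mackey, 2022) returns $N$ points that integrate any fixed function in a reproducing kernel Hilbert space with dimension-free error $\widetilde O(1/N)$. The guarantee holds at any oblivious stopping time, and the variant KT+ extends it to two kernels at once. We determine how far it extends when the bandwidth is unknown. First, with any mismatched Gaussian bandwidth, including the one used by root KT, the worst-case error returns to the Monte Carlo rate. Second, for every family of kernels, the best guarantee valid at all stopping times is given, up to universal constants, by the smallest kernel dominating the family. The lower bound holds even for algorithms that see the whole input. Third, we compute this quantity. For Gaussian bandwidths known up to a factor of two, the optimal error is $\Theta(\min(d,\log N)^{1/4}/N)$. For unrestricted bandwidths it is $\Theta(\log N/N)$ in every dimension. Fourth, if only one coreset size is required, error $O((\log\log N)^2/N)$ is attainable for all Gaussian bandwidths, whereas for sinc kernels every algorithm loses a factor $d^{1/4-o(1)}$.

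## 1 Introduction

A coreset is usually built before its uses are known. One compresses a long sample once and later evaluates expensive integrands on the few points that remain. These integrands need not vary on the length scale that was guessed during compression.

Dwivedi and Mackey (2022, Thm. 1) give a strong guarantee when the guess is right. Their algorithm KT-SPLIT takes a *split kernel* and keeps $N$ of the $n$ input points. Each fixed function in the unit ball of that kernel's reproducing kernel Hilbert space (RKHS) then has integration error $O(\sqrt{\log n}/N)$. The bound does not depend on the dimension $d$, and it remains valid if the input is cut off at an oblivious stopping time (their Rem. 1).

Their analysis leaves the cost of a wrong guess open. Root KT, which splits with a narrower Gaussian, has an error bound that is exponential in $d$ (their App. H), but this could be an artifact of the proof. KT+ splits with the sum of two kernels and inherits the guarantees of both. A sum of $L$ kernels costs a factor $\sqrt L$, however, and bandwidths form a continuum. We ask for the smallest factor by which the error $1/N$ must grow if one coreset is to serve all of them. We call this factor the *price* of the family.

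**Our contributions** We establish four results. First, we show in Sec. 2.1 that the loss from a mismatched bandwidth is real: in high dimension, KT-SPLIT can have error $\Omega(N^{-1/2})$. Second, we prove in Sec. 2.2 that the price of any family of kernels, for guarantees valid at all stopping times, is determined by its best common split kernel. Third, in Sec. 2.3 we find the exact order of this price for Gaussian kernels, jointly in $N$, $d$ and the range of bandwidths. This is our main result. Fourth, Sec. 3 drops the stopping time requirement. The Gaussian price then falls sharply, while the sinc price stays polynomial in $d$ for every algorithm. Tab. 1 summarizes the bounds.

| Family of kernels on $\mathbb R^d$ | Price at all stopping times | Price at one fixed size |
|---|---|---|
| One Gaussian kernel (known) | $\Theta(1)$ | $\Theta(1)$ |
| Gaussian, bandwidth in $[1,2]$ | $\Theta(\min(d,\log N)^{1/4})$ | $O((\log\log N)^2)$ |
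| Gaussian, bandwidth in $[1,\kappa]$, $2\le\kappa\le N$ | $\Theta(\min(d\log^2\kappa,\ \log\kappa\log N)^{1/4})$ | $O((\log\log N)^2)$ |
| Gaussian, all bandwidths | $\Theta(\log N)$ | $O((\log\log N)^2)$ |
| Sinc, $\theta\in[1,2]$, $N\ge2^d$ | between $d^{1/4-o(1)}$ and $O(\sqrt d)$ | between $d^{1/4-o(1)}$ and $O(\sqrt d)$ |

*Table 1: The optimal single function error is the price divided by the coreset size. All constants are universal.*

**Related work** KT (Dwivedi and Mackey, 2021) builds on the self-balancing walk of Alweiss et al. (2021). For one known kernel the optimal rate is settled. Carrell et al. (2025) obtain sub-Gaussian error $O(1/N)$ and deduce from Phillips and Tai (2020) that this cannot be improved. The walks of Kulkarni et al. (2024) and Aden-Ali (2026) achieve the same order at every stopping time. For bandwidths in $[1,\kappa]$, one can combine these walks with a KT+ sum over a grid of $O(d\log\kappa)$ Gaussians, which gives price $O(\sqrt{d\log\kappa})$. We know of no better earlier upper bound and no earlier lower bound beyond a constant.

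Our lower bounds use the determinant method of Lovász et al. (1986) and the $\gamma_2$ norm. Matoušek et al. (2020) showed that $\gamma_2$ approximates hereditary discrepancy up to logarithmic factors, and they took tensor products with a triangular matrix to study Tusnády's problem. We use the same product and lose only a constant. Our upper bounds are finite-dimensional relatives of maximal and analyticity estimates for noncommutative semigroups (Yeadon, 1977; Junge and Xu, 2007; Kriegler, 2011). The contrast in Sec. 3 parallels one in harmonic analysis. The weak $(1,1)$ constant is $O(\log d)$ for the heat maximal function (Spector and Stockdale, 2026) but grows polynomially for cubes (Aldaz, 2011; Iakovlev and Strömberg, 2013).

**Notation** We write $[r]=\{1,\dots,r\}$, $\preceq$ for the positive semidefinite order, $\circ$ for the entrywise product, and $\|\cdot\|_F$ for the Frobenius norm. The symbols $\lesssim$ and $\asymp$ hide universal constants. The unit ball of the RKHS of $\mathbf k$ is $\mathcal B_{\mathbf k}$, and the kernel matrix on a finite set $S$ is $\mathbf k[S]$. A vector $f\in\mathbb R^S$ extends to an element of $\mathcal B_{\mathbf k}$ exactly when $ff^\top\preceq\mathbf k[S]$. We parametrize Gaussian kernels as $\mathbf g_t(x,y)=e^{-t\|x-y\|^2}$. The input is $x_1,\dots,x_n$ with $n=bN$ and $b=2^m$. All bounds are uniform in $m\ge1$.

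## 2 Thinning for a Family of Kernels

For an output sequence $y_1,\dots,y_N$, define the cumulative error
$$\mathcal E_j(f)=\frac1b\sum_{i\le bj}f(x_i)-\sum_{i\le j}f(y_i).$$
Then $\mathcal E_j(f)/j$ is the integration error when the input is stopped after $bj$ points.

### 2.1 A lower bound for KT-SPLIT with a mismatched bandwidth

We begin with an example, proved in App. A.

**Proposition 1 (Monte Carlo rate under mismatch).** *Let $s,\alpha>0$ with $\alpha\ne1$, and let $d\ge2N$. Run KT-SPLIT with any positive multiple of $\mathbf g_s$ as split kernel. There is an input in $\mathbb R^d$ on which its first coreset satisfies*
$$\frac1N\big(\mathbb E\,\mathcal E_N(f)^2\big)^{1/2}\ \ge\ \frac{|2^{-\alpha}-2\cdot3^{-\alpha}+6^{-\alpha}|}{4\sqrt N}\ >\ 0$$
*for the function $f=\mathbf g_{\alpha s}(0,\cdot)\in\mathcal B_{\mathbf g_{\alpha s}}$.*

The case $\alpha=\frac12$ is root KT, and $\alpha\in(\frac12,1)$ is power KT. So the splitting stages of these algorithms have no dimension-free advantage in rate over independent sampling. The same holds for target KT when its bandwidth is off by one percent.

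### 2.2 Optimal single function guarantees for any family

A *blockwise rule* chooses each $y_j$ at random from the $j$-th block $x_{b(j-1)+1},\dots,x_{bj}$. KT-SPLIT is such a rule. We allow the rule to inspect the entire input first and to use unlimited computation.

**Definition 1 (Price of a family).** For a family $\mathcal K$ of kernels on a common domain, let
$$\mathfrak P_N(\mathcal K)=\sup_{x_1,\dots,x_n}\ \inf_{\text{blockwise rules}}\ \sup_{\mathbf k\in\mathcal K,\ f\in\mathcal B_{\mathbf k},\ j\in[N]}\big(\mathbb E\,\mathcal E_j(f)^2\big)^{1/2}.$$

The last supremum is outside the expectation. The function and the stopping time are therefore oblivious, as they are in Dwivedi and Mackey (2022).

**Definition 2 (Envelope).** An *envelope* of $\mathcal K$ on a finite set $S$ is a matrix $K^\star$ with $K^\star\succeq\mathbf k[S]$ for all $\mathbf k\in\mathcal K$. Let $\Gamma(\mathcal K,S)^2$ be the least value of $\max_xK^\star_{xx}$ over envelopes, and let $\Gamma_N(\mathcal K)=\sup_{|S|\le N}\Gamma(\mathcal K,S)$.

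The KT+ kernel is an envelope of its two summands. The next result, proved in App. B, shows that no blockwise rule can do substantially better than to split with the best envelope.

**Theorem 1 (The envelope determines the price).** *For any family $\mathcal K$ of kernels bounded by $1$, on any domain,*
$$\tfrac1{88}\big(\Gamma_N(\mathcal K)-1\big)\ \le\ \mathfrak P_N(\mathcal K)\ \le\ 6\,\Gamma_N(\mathcal K).$$
*The upper bound is achieved by a rule under which every $\mathcal E_j(f)$ in Def. 1 is sub-Gaussian with parameter $6\Gamma_N(\mathcal K)$.*

**Remark 1 (Spectral envelopes).** Suppose that each $\mathbf k\in\mathcal K$ is shift-invariant with spectral probability density $s_{\mathbf k}$. The kernel with spectral density $\sup_{\mathbf k}s_{\mathbf k}$ is an envelope on every set, so $\Gamma_N^2\le\int\sup_{\mathbf k}s_{\mathbf k}$. This integral is the Shtarkov (1987) sum from universal coding. In general the best envelope depends on the input, and the rule in Thm. 1 needs the input in advance.

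### 2.3 Consequences of Thm. 1 for Gaussian kernels

Let $\mathcal G_{d,\kappa}=\{\mathbf g_t:\kappa^{-2}\le t\le1\}$ on $\mathbb R^d$, so that the bandwidths span a factor $\kappa$. Let $\mathcal G_{d,\infty}=\{\mathbf g_t:t>0\}$. We prove our main result in App. D.

**Theorem 2 (Price of an unknown Gaussian bandwidth).** *For all $d\ge1$ and $2\le\kappa\le N$,*
$$\mathfrak P_N(\mathcal G_{d,\kappa})\asymp\min\big(d\log^2\kappa,\ \log\kappa\,\log N\big)^{1/4}\qquad\text{and}\qquad\mathfrak P_N(\mathcal G_{d,\infty})\asymp\log N.$$

Thus, once the bandwidth is uncertain by a factor of two, no blockwise rule has a dimension-free $O(1/N)$ guarantee at all stopping times. The unavoidable loss is only $(\log N)^{1/4}$, compared with the factor $\sqrt N$ in Prop. 1.

The exponent $\frac14$ has a statistical explanation. A draw from the spectral measure $\mathcal N(0,2tI_d)$ identifies $t$ to relative accuracy $d^{-1/2}$. An envelope must therefore cover about $\sqrt d$ essentially disjoint probability measures, and the price is the square root of that number.

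It is less clear why an arbitrary set of $N$ points should behave as if its dimension were at most $\log N$. This follows from a differential inequality, proved in App. C using the entropy of the kernel matrix.

**Proposition 2 (Dimension-free derivative bound).** *Let $S$ be a set of $r$ points in any Euclidean space, and let $P$ be a positive definite diagonal matrix of trace $1$. Put $\rho_t=P^{1/2}\mathbf g_t[S]P^{1/2}$. There are matrices $\Xi_t\succeq0$ such that, for all $t,\varepsilon>0$,*
$$\frac{d\rho_t}{dt}\preceq\frac\varepsilon t\,\rho_t+\frac1\varepsilon\,\Xi_t,\qquad\text{and}\qquad\int_0^\infty\operatorname{tr}\Xi_t\,dt\le\tfrac12\log r.$$

An envelope for all Gaussians also dominates every probability mixture of them. This gives the following extension, also proved in App. D.

**Corollary 1 (Other radial kernels).** *The family of all rescalings of a normalized Laplace, Matérn or inverse multiquadric kernel has $\mathfrak P_N\asymp\log N$ for $N\ge2$. So does the union of all these families.*

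## 3 Thinning to a Fixed Size

We now ask for accuracy only at $j=N$. Define $\mathfrak P_N^{\rm fix}(\mathcal K)$ as in Def. 1, but with $j=N$ and with the infimum over all random multisets of $N$ input points. This class includes generalized KT with its KT-SWAP stage. Clearly $\mathfrak P^{\rm fix}_N\le\mathfrak P_N$.

**Gaussian kernels** Our next result, proved in App. E, shows that the stopping times are essential in Thm. 2.

**Theorem 3 (All Gaussian bandwidths at a fixed size).** *For all $d\ge1$ and $N\ge16$,*
$$\mathfrak P^{\rm fix}_N(\mathcal G_{d,\infty})\lesssim(\log\log N)^2.$$

For a single kernel, allowing an oblivious stopping time costs only a constant factor. For the Gaussian family, it raises the price from at most $(\log\log N)^2$ to $\log N$.

**Sinc kernels** A fixed size does not help every kernel in this way. Let $\mathcal S_d$ consist of the kernels
$$\prod_{l=1}^d\frac{\sin(\theta(x_l-y_l))}{\theta(x_l-y_l)},\qquad\theta\in[1,2].$$
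See App. F for the proof of the following bound.

**Theorem 4 (Lower bound for every algorithm).** *For $d\ge2$ and $N\ge2^d$,*
$$\frac{d^{1/4}}{(\log d)^{3/4}}\ \lesssim\ \mathfrak P_N^{\rm fix}(\mathcal S_d)\ \le\ \mathfrak P_N(\mathcal S_d)\ \lesssim\ \sqrt d.$$

Taking $d=\lfloor\log_2N\rfloor$ shows that any dimension-free guarantee for $\mathcal S_d$ must lose a factor $(\log N)^{1/4-o(1)}$, however the coreset is selected.

## 4 Discussion and Conclusions

The idea behind KT+, splitting with a kernel that dominates all the targets, is optimal for guarantees that hold at all stopping times. Once the sum is replaced by the best envelope, it handles a continuum of Gaussian bandwidths at the price given in Thm. 2.

Our lower bounds concern root mean squared error on worst-case inputs. Our upper bounds establish attainability, and we make no claim about running time. We have not determined the fixed-size prices. In particular, we do not know whether $\mathfrak P_N^{\rm fix}(\mathcal G_{d,\infty})$ is bounded, and the two sides of Thm. 4 differ.

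# Appendix

## A Proof of Prop. 1: Monte Carlo rate under mismatch

Rescale so that $s=1$, and take $N$ mutually orthogonal planes through the origin. In plane $j$, place points $z_j,z_j'$ at distance $1$ such that $(e^{-\|z_j\|^2},e^{-\|z_j'\|^2})$ equals either $(\frac12,\frac13)$ (type 1) or $(\frac13,\frac16)$ (type 2). Both types exist, because the two norms differ by less than $1$ and sum to more than $1$. Let block $j$ consist of $b/2$ copies of $z_j$ followed by $b/2$ copies of $z_j'$.

The first $m-1$ halving rounds of KT-SPLIT compare only identical points. The last round chooses between $z_j$ and $z_j'$, and we record the choice as a sign $\epsilon_j$. Put $\phi_j=\mathbf g_1(z_j,\cdot)-\mathbf g_1(z_j',\cdot)$. In Alg. 1a of Dwivedi and Mackey (2022), the thresholds depend on the input only through the norms $\|\phi_j\|$. The swap statistic is a multiple of $\sum_{i<j}\epsilon_i\langle\phi_i,\phi_j\rangle$. Whatever the types are,
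$$\|\phi_j\|^2=2-2/e\qquad\text{and}\qquad\langle\phi_i,\phi_j\rangle=\tfrac1{36}\quad(i\ne j).$$
So the law of $\epsilon$ does not depend on the types.

Now draw the types independently and uniformly. We have $\mathcal E_N(f)=\frac12\sum_j\epsilon_j(f(z_j)-f(z_j'))$. The two possible values of $f(z_j)-f(z'_j)$ differ by $c=2^{-\alpha}-2\cdot3^{-\alpha}+6^{-\alpha}$. This is nonzero because $u\mapsto u^\alpha$ is strictly convex or strictly concave. Given $\epsilon$, the variance of $\mathcal E_N(f)$ is $Nc^2/16$. Hence some fixed choice of types has $\mathbb E\,\mathcal E_N(f)^2\ge Nc^2/16$. $\square$

## B Proof of Thm. 1: The envelope determines the price

The norm $\gamma_2(A)$ is the least value of $\max_x\|\phi_x\|$ over factorizations $A_{fx}=\langle\theta_f,\phi_x\rangle$ with all $\|\theta_f\|\le1$. We use three known facts.

- **(F1)** (Aden-Ali, 2026, Thm. 1 and Eqn. 5.) For any vectors $v_1,\dots,v_T$ of Euclidean norm at most $1$, there are random signs with $\mathbb E\exp\langle\theta,\sum_{i\le j}\epsilon_iv_i\rangle\le e^{9\|\theta\|^2/2}$ for all $j$ and $\theta$.
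- **(F2)** (Lee et al., 2008, Thm. 9.) $\gamma_2(A)$ is the maximum of the sum of the singular values of $P^{1/2}AQ^{1/2}$, over nonnegative diagonal matrices $P,Q$ of trace $1$.
- **(F3)** The $h\times h$ matrix $T_h=(\mathbf 1[\tau\le u])_{u,\tau}$ has singular values $1/(2\sin\frac{(2k-1)\pi}{4h+2})\ge\frac h{\pi k}$ for $k\in[h]$.

**Upper bound** A positive semidefinite matrix with $a\times a$ blocks is dominated by $a$ times its block diagonal. Hence $\Gamma_{aN}\le\sqrt a\,\Gamma_N$.

For $\ell=m,\dots,1$, we halve the current list $z_1,\dots,z_{2^\ell N}$ as follows. Write an optimal envelope on this list as the Gram matrix of vectors $\phi(z)$, which have norm at most $2^{\ell/2}\Gamma_N$. Every admissible $f$ equals $\langle\theta,\phi(\cdot)\rangle$ on the list for some $\|\theta\|\le1$. Apply (F1) to the rescaled differences $\phi(z_{2i-1})-\phi(z_{2i})$, and keep one point of each pair according to its sign. The resulting rule is blockwise.

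Round $\ell$ contributes
$$2^{-\ell}\sum_{i\le2^{\ell-1}j}\epsilon_i\big(f(z_{2i-1})-f(z_{2i})\big)$$
to $\mathcal E_j(f)$. Given the earlier rounds, this is sub-Gaussian with squared parameter $36\cdot2^{-\ell}\Gamma_N^2$. These squared parameters sum to at most $36\Gamma_N^2$.

**Lower bound** We need a Euclidean form of the determinant bound. The averaging step follows Matoušek et al. (2020), and the halving step follows Lovász et al. (1986) and Guruswami et al. (2005).

**Lemma 1 (Rounding obstruction).** *Let $v$ be a finitely supported random vector such that $\mathbb Evv^\top$ has $r$ eigenvalues that are at least $\lambda>0$. Then there are linearly independent $v_1,\dots,v_r$ in its support and $w\in\{0,\frac12\}^r$ with*
$$\Big\|\sum_i(w_i-c_i)v_i\Big\|\ge\frac{r\sqrt\lambda}{14}\qquad\text{for all }c\in\mathbb Z^r.$$

*Proof.* By Cauchy–Binet, the expected Gram determinant of $r$ independent copies of $v$ is $r!$ times the $r$-th elementary symmetric function of the eigenvalues. So some $v_1,\dots,v_r$ have Gram determinant at least $r!\lambda^r\ge(r\lambda/e)^r$.

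Let $\mu$ be the covering radius of the lattice $\Lambda$ that they generate, within their span. The unit ball of $\mathbb R^r$ has volume at most $(2\pi e/r)^{r/2}$. Comparing volumes gives $\mu\ge r\sqrt\lambda/(e\sqrt{2\pi})\ge r\sqrt\lambda/7$. Every point of the span is within $\mu/2$ of $\frac12\Lambda$. Hence some point of $\frac12\Lambda$ is at distance at least $\mu/2$ from $\Lambda$. $\square$

Fix $S$ with $|S|=r\le N$, a point $z_0\in S$, and a finite set $F\subset\bigcup_{\mathbf k}\mathcal B_{\mathbf k}$. The squared $\gamma_2$ norm of $(f(z))_{f\in F,z\in S}$ is the least maximal diagonal entry of a matrix dominating $ff^\top$ for all $f\in F$. By compactness, its supremum over $F$ is $\Gamma(\mathcal K,S)^2$.

Put $A_{fz}=f(z)-f(z_0)$ and $\gamma=\gamma_2(A)$. Subtracting $f(z_0)$ changes the $\gamma_2$ norm by at most $1$. It therefore suffices to show $\mathfrak P_N\ge\gamma/88$, and we may assume $\gamma>0$.

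Take optimal $P,Q$ in (F2), with singular values $s_1,\dots,s_r$ summing to $\gamma$. Let $h=2r$. Draw $z$ from the diagonal of $Q$ and, independently, $\tau$ uniformly from $[h]$. Set
$$v=(P^{1/2}Ae_z)\otimes(T_he_\tau)/\sqrt h.$$
By (F3), $\mathbb Evv^\top$ has an eigenvalue of at least $(s_i/(\pi k))^2$ for each pair $(i,k)$. The number of pairs with $s_i/k\ge\gamma/h$ is
$$\sum_i\lfloor hs_i/\gamma\rfloor\ge h-r=r.$$
So Lem. 1 applies with $\sqrt\lambda=\gamma/(2\pi r)$. It yields pairs $(z_i,\tau_i)$ and weights $w_i$, which we order so that $\tau_1\le\dots\le\tau_r$.

Put $bw_i$ copies of $z_i$ in block $i$, and fill all other input positions with $z_0$. For any blockwise output, let $c_i=\mathbf 1[y_i=z_i]$ and $j(u)=\#\{i:\tau_i\le u\}$. With $\mathcal E_0=0$, we have
$$\sum_{f\in F}P_{ff}\,\frac1h\sum_{u=1}^h\mathcal E_{j(u)}(f)^2=\Big\|\sum_i(w_i-c_i)v_i\Big\|^2\ge\Big(\frac\gamma{28\pi}\Big)^2.$$
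The weights on the left sum to one and do not depend on the output. Taking expectations, some fixed $f$ and $j$ have root mean squared error at least $\gamma/(28\pi)\ge\gamma/88$. $\square$

## C Proof of Prop. 2: Dimension-free derivative bound

Write $S=\{z_1,\dots,z_r\}$ and $\mathsf T_tA=\mathbf g_t[S]\circ A$. For a standard Gaussian vector $Z$,
$$\mathsf T_tA=\mathbb E[UAU^*],\qquad U=\operatorname{diag}\big(e^{\mathrm i\sqrt{2t}\langle Z,z_a\rangle}\big)_{a\in[r]}.\tag{1}$$
Let $X_k$ be the diagonal matrix of $k$-th coordinates of the points, and let $\delta_kA=X_kA-AX_k$. Then $\rho_{s+t}=\mathsf T_s\rho_t$ and $\dot\rho_t=-\sum_k\delta_k^2\rho_t$. Entrywise Gaussian integration by parts gives
$$\mathbb E[Z_kUAU^*]=\mathrm i\sqrt{2t}\,\delta_k\mathsf T_tA.\tag{2}$$

Put $R=\rho_t^{1/2}$ and $G=\frac{\mathrm i}{\sqrt{2t}}\sum_kZ_k\,\delta_kR$. Each $\delta_kR$ is real and antisymmetric, so $G$ is Hermitian. Since $\delta_k\rho_t=(\delta_kR)R+R(\delta_kR)$, identity (2) yields
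$$\dot\rho_{2t}=-\sum_k\delta_k\mathsf T_t\delta_k\rho_t=\mathbb E\big[U(GR+RG)U^*\big].$$
For $a>0$ we have $GR+RG\preceq aR^2+G^2/a$. Choose $a=\varepsilon/(2t)$ and take real parts. This gives the claimed inequality at time $2t$, with
$$\Xi_{2t}=2t\operatorname{Re}\mathbb E[UG^2U^*]\succeq0,\qquad\operatorname{tr}\Xi_{2t}=\sum_k\|\delta_kR\|_F^2.$$

It remains to bound the integral. For $t>0$, the matrix $\rho_t$ is positive definite with trace $1$. Its entropy $H(t)=-\operatorname{tr}\rho_t\log\rho_t$ lies in $[0,\log r]$. In an eigenbasis of $\rho_t$, with eigenvalues $\lambda_i$,
$$\begin{aligned}H'(t)=\sum_k\langle\delta_k\rho_t,\delta_k\log\rho_t\rangle_F&=\sum_{k,i,j}(X_k)_{ij}^2(\lambda_i-\lambda_j)(\log\lambda_i-\log\lambda_j)\\&\ge4\sum_{k,i,j}(X_k)_{ij}^2\big(\sqrt{\lambda_i}-\sqrt{\lambda_j}\big)^2=4\operatorname{tr}\Xi_{2t}.\end{aligned}$$
Therefore $\int_0^\infty\operatorname{tr}\Xi_s\,ds\le\frac12\int_0^\infty H'(t)\,dt\le\frac12\log r$. $\square$

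## D Proof of Thm. 2: Price of an unknown Gaussian bandwidth

Split the first block equally between two distant points $x,x'$ and take $f=\mathbf k(x,\cdot)$. This shows $\mathfrak P_N\ge\frac12$ for every family in Thm. 2 and Cor. 1. Thm. 1 then gives $\mathfrak P_N\asymp\Gamma_N$, so it suffices to estimate $\Gamma_N$.

We use the following reduction for the upper bounds.

**Lemma 2 (From traces to diagonals).** *Fix $S$ and a set $I\subset(0,\infty)$. Suppose that for every $P$ as in Prop. 2, some matrix $Y$ satisfies $\operatorname{tr}Y\le\Lambda$ and $Y\succeq\rho_t$ for all $t\in I$. Then $\Gamma(\{\mathbf g_t\}_{t\in I},S)^2\le\Lambda$.*

*Proof.* The diagonals of envelopes form a closed, convex, upward closed subset of $\mathbb R_+^S$. Suppose it omits $(\Lambda,\dots,\Lambda)$. Separation gives a probability vector $p$ with $\inf_{K^\star}\sum_xp_xK^\star_{xx}>\Lambda$. Since diagonals are nonnegative, this persists when $p$ is mixed with a small multiple of the uniform vector. We may thus take $p$ positive. With $P=\operatorname{diag}(p)$, the envelope $P^{-1/2}YP^{-1/2}$ gives a contradiction. $\square$

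Below, $r=|S|\le N$ and $\Xi=\int_0^\infty\Xi_t\,dt$, so that $\operatorname{tr}\Xi\le\frac12\log N$.

### D.1 Upper bounds for a finite range

Integrating Prop. 2 shows that, for all $t\in[\kappa^{-2},1]$,
$$\rho_t\preceq\rho_{\kappa^{-2}}+\varepsilon\int_{\kappa^{-2}}^1\rho_s\frac{ds}s+\frac\Xi\varepsilon.$$
The right side has trace at most $1+2\varepsilon\log\kappa+\frac{\log N}{2\varepsilon}$. Optimizing $\varepsilon$ and applying Lem. 2 gives
$$\Gamma_N^2\le1+2\sqrt{\log\kappa\,\log N}.$$

For the dimension-dependent bound, let $s_t$ be the density of $\mathcal N(0,2tI_d)$. Then
$$\int(\partial_ts_t)_+=\frac{\mathbb E|\chi_d^2-d|}{4t}\le\frac{\sqrt{2d}}{4t}.$$
Since $\sup_ts_t\le s_{\kappa^{-2}}+\int_{\kappa^{-2}}^1(\partial_ts_t)_+\,dt$, Rem. 1 gives $\Gamma_N^2\le1+\sqrt{d/2}\,\log\kappa$.

### D.2 Lower bound for a finite range

Since $\Gamma_N\ge1$, we may assume $N\ge10^8$. Set
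$$a=\max\big(1,\lfloor\tfrac12\log_{100}\kappa\rfloor\big),\qquad d'=\min\Big(d,\Big\lfloor\frac{\log_{100}N}{2a}\Big\rfloor\Big),\qquad M=100^{a+1}.$$
Then $d'\ge1$, and the grid $S=[M]^{d'}$ has at most $N$ points. Put $m_j=100^j$ and $I_j=[m_j^{-2},2m_j^{-2}]$ for $j\in[a]$. These intervals span a ratio of at most $\kappa^2$, so after rescaling the grid we may use every $t\in\bigcup_jI_j$. We show that $\Gamma_N^2\ge a\sqrt{d'}/40$, which has the required order.

For a symmetric matrix $K$ indexed by $S$ and $\xi\in[-\pi,\pi]^{d'}$, define
$$q_K(\xi)=\frac1{(2\pi M)^{d'}}\sum_{x,y}K_{xy}e^{\mathrm i\langle\xi,x-y\rangle}.$$
The map $K\mapsto q_K$ preserves order, and $\int q_K$ is the average diagonal entry of $K$. Write $q_t$ for $q_{\mathbf g_t[S]}$. Then
$$\Gamma_N^2\ge\int\sup_tq_t.\tag{3}$$
Each $q_t$ is a probability density with i.i.d. coordinates, and $\mathbb E\cos(k\xi_1)=(1-k/M)e^{-tk^2}$ for integers $0\le k\le M$. Thus $\xi_1$ is distributed as $\sqrt{2t}Z+\eta$ modulo $2\pi$. Here $Z$ is standard normal, and $\eta$ is independent with the Fejér density, which is at most $\pi/(2M\eta^2)$.

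*Identifying $j$.* The events $C_j=\{0.1<m_j|\xi_1|\le10\}$ are disjoint. For $t\in I_j$ we have $m_j\sqrt{2t}\in[\sqrt2,2]$. Hence
$$\mathbb P_t(C_j^c)\le\frac{0.2}{2\sqrt\pi}+\mathbb P(|Z|>4)+\mathbb P(m_j|\eta|>2)\le0.06+\frac1{16}+\frac\pi{200}<\frac14.$$

*Identifying $t$ within $I_j$.* The statistic $\frac1{d'}\sum_l\cos(m_j\xi_l)$ has variance at most $1/d'$. As $t$ ranges over $I_j$, its mean sweeps an interval of length at least $0.99(e^{-1}-e^{-2})>\frac15$. So we can choose at least $\sqrt{d'}/20$ values of $t$ whose means are $4/\sqrt{d'}$ apart.

For each chosen $t$, intersect $C_j$ with the event that the statistic is at distance less than $2/\sqrt{d'}$ from its mean. By Chebyshev's inequality, the intersection has $q_t$-probability at least $\frac12$. Over all $j$ and all chosen $t$, these events are disjoint. So (3) gives $\Gamma_N^2\ge a\sqrt{d'}/40$.

### D.3 Upper bound for all bandwidths

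With $\varepsilon=1$, Prop. 2 says that $\frac d{dt}(\rho_t/t)\preceq\Xi_t/t$. Thus $\rho_t\preceq2\rho_s+2\Xi$ for $s\in[t/2,t]$. Averaging over $s$ gives
$$\rho_t\preceq4\bar\rho_t+2\Xi,\qquad\bar\rho_t=\frac1t\int_0^t\rho_s\,ds.\tag{4}$$
The averages are controlled by a special case of Yeadon's (1977) maximal inequality. We include a proof through an obstacle problem.

**Lemma 3 (Maximal inequality for averages).** *For all $\lambda,t_1>0$, there is a subspace of codimension at most $1/\lambda$ on which $u^\top\bar\rho_tu\le e\lambda\|u\|^2$ for every $t\in(0,t_1]$.*

*Proof.* Define $(\mathcal LA)_{xy}=(\|x-y\|^2+1/t_1)A_{xy}$. Then $e^{-s\mathcal L}=e^{-s/t_1}\mathsf T_s$. This map preserves positive semidefiniteness, multiplies traces by $e^{-s/t_1}$, and sends $I$ to $e^{-s/t_1}I$.

Let $V$ minimize the strongly convex function $\frac12\langle V,\mathcal LV\rangle_F+\langle\lambda I-\rho_0,V\rangle_F$ over $V\succeq0$. Put $\sigma=\rho_0-\mathcal LV$, and let $\Pi$ project onto the range of $V$. The optimality conditions are $\sigma\preceq\lambda I$ and $\sigma\Pi=\lambda\Pi$.

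We have $\operatorname{tr}(\Pi e^{-s\mathcal L}V)\le\operatorname{tr}V$ with equality at $s=0$, so $\operatorname{tr}(\Pi\mathcal LV)\ge0$. It follows that $\lambda\operatorname{rank}V=\operatorname{tr}(\Pi\sigma)\le1$. Finally, for $t\le t_1$,
$$\frac te\,\bar\rho_t\preceq\int_0^te^{-s\mathcal L}\rho_0\,ds=\int_0^te^{-s\mathcal L}\sigma\,ds+V-e^{-t\mathcal L}V\preceq t\lambda I+V.$$
The subspace $\ker V$ has the stated properties. $\square$

We pass from subspaces to a dominating matrix in the spirit of the interpolation argument of Junge and Xu (2007). Let $L=\lceil\log_2r\rceil$. For $0\le j\le L$, let $F_j$ be the intersection of the subspaces for $\lambda=2^{-1},\dots,2^{-j}$, with $F_0=\mathbb R^S$. Put $F_{L+1}=\{0\}$, and let $\Pi_j$ project onto $F_j\ominus F_{j+1}$.

Then $\operatorname{rank}\Pi_j\le2^{j+2}$ and $\Pi_j\bar\rho_t\Pi_j\preceq e2^{-j}\Pi_j$. For $j=0$ the latter holds because $\operatorname{tr}\bar\rho_t=1$. Therefore
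$$\bar\rho_t\preceq(L+1)\sum_{j=0}^Le2^{-j}\Pi_j\qquad(t\le t_1),$$
and the right side has trace at most $4e(L+1)^2$. Combine this with (4) and Lem. 2, and let $t_1\to\infty$ by compactness. We obtain $\Gamma_N^2\lesssim\log^2N$.

### D.4 Lower bound for all bandwidths, and proof of Cor. 1

Consider all rescalings of a kernel $\psi(\|x-y\|)$, where $\psi$ is continuous, $\psi(0)=1$ and $\psi(\infty)=0$. Take collinear points with $\|z_\tau\|=R^\tau$ for $\tau\in[N]$. For $u\in[N]$, the function $f_u(x)=\psi(\|x\|/R^{u+1/2})$ has unit norm in one of the rescaled RKHSs.

As $R\to\infty$, the matrix $(f_u(z_\tau))$ tends to $T_N$. By (F2) and (F3), $\Gamma_N\ge\gamma_2(T_N)\ge\frac1\pi\log N$. This completes the proof of Thm. 2.

The same lower bound covers the kernels in Cor. 1. Each of them is a probability mixture of Gaussian kernels, so App. D.3 supplies the upper bound. $\square$

## E Proof of Thm. 3: All Gaussian bandwidths at a fixed size

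We first treat finitely many bandwidths $t_1<\dots<t_L$, where $L=2^q\ge2$.

**Lemma 4 (A common subspace).** *For any $r$ points with Gaussian kernel matrices $K_1,\dots,K_L$ at these bandwidths, there is a subspace of codimension at most $r/8$ on which $u^\top K_lu\lesssim(\log L)^3\|u\|^2$ for every $l$.*

*Proof.* Fix $\mu>0$, and put $V_l=K_l(\mu I+K_l)^{-1}$ and $V_0=0$. For $1\le k<l$, let $W=\mathsf T_{t_l-t_k}V_k$ and $\eta=\operatorname{tr}V_l-\operatorname{tr}V_k$.

The function $x/(\mu+x)$ is operator concave. So (1) gives $0\preceq W\preceq V_l\preceq I$ and $\operatorname{tr}(V_l-W)=\eta$. It follows that
$$\|V_l-W\|_F^2\le\eta,\qquad\|V_l\|_F^2-\|W\|_F^2\le2\eta.$$
Also, $\mathsf T_{t_l-t_k}$ multiplies each entry by a number in $[0,1]$, so $\|W-V_k\|_F^2\le\|V_k\|_F^2-\|W\|_F^2$. Together these bounds give
$$\|V_l-V_k\|_F^2\le6\eta+2\big(\|V_k\|_F^2-\|V_l\|_F^2\big).$$
The right side telescopes. Moreover $\|V_l\|_F^2\le\operatorname{tr}V_l\le r/(1+\mu)$, by Jensen's inequality. So every increasing sequence $0=l_0<l_1<\cdots$ satisfies
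$$\sum_i\|V_{l_{i+1}}-V_{l_i}\|_F^2\le\frac{6r}{1+\mu}.\tag{5}$$

We now use the Rademacher–Menshov decomposition. Each $V_l$ is a sum of at most $q+1$ distinct dyadic increments $V_{i2^h}-V_{(i-1)2^h}$. Let $Y_\mu$ be $q+1$ times the sum of the squares of all dyadic increments. Then $V_l^2\preceq Y_\mu$ for all $l$, and (5) gives $\operatorname{tr}Y_\mu\le6(q+1)^2r/(1+\mu)$. Integrating over $\mu$,
$$16L\,K_l(16L\,I+K_l)^{-1}=\int_0^{16L}V_l^2\,d\mu\preceq Y:=\int_0^{16L}Y_\mu\,d\mu,\qquad\operatorname{tr}Y\lesssim r(\log L)^3.$$

The matrices $K_l$ have at most $r/16$ eigenvalues above $16L$ in total. If $u$ is orthogonal to the corresponding eigenvectors, then $u^\top K_lu\le2u^\top Yu$ for every $l$. Finally, require $u$ to be orthogonal to the at most $r/16$ eigenvectors of $Y$ with eigenvalue above $16\operatorname{tr}Y/r$. $\square$

For a list of pairs $(z_a,z_a')$, write $\Delta f=(f(z_a)-f(z_a'))_a$. Let $G_t$ be the Gram matrix of the functions $\mathbf g_t(z_a,\cdot)-\mathbf g_t(z_a',\cdot)$. For random signs $\epsilon$ with $\Sigma=\mathbb E\epsilon\epsilon^\top$, define
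$$v(t)=\sup_{f\in\mathcal B_{\mathbf g_t}}\mathbb E\langle\epsilon,\Delta f\rangle^2=\|\Sigma^{1/2}G_t\Sigma^{1/2}\|_{\rm op}.$$

**Lemma 5 (Signs for $L$ bandwidths).** *For any finite list of pairs, there are mean-zero random signs with $v(t_l)\lesssim(\log L)^4$ for all $l\in[L]$.*

*Proof.* Consider a finitely supported distribution of functions $f\in\bigcup_l\mathcal B_{\mathbf g_{t_l}}$, and let $M=\mathbb E[\Delta f\,\Delta f^\top]$. By the minimax theorem, it suffices to find signs with $\epsilon^\top M\epsilon\lesssim(\log L)^4$. A global random sign flip then ensures mean zero.

Diagonalize the second moment of $f$ within each RKHS. This gives $M=\sum_i\pi_i\Delta f_i\Delta f_i^\top$, where $\pi_1\ge\pi_2\ge\dots\ge0$, $\sum_i\pi_i\le1$, and the $f_i$ from any one RKHS are orthonormal. Extend $(\pi_i)$ by zeros. Bessel's inequality gives $\sum_i(\Delta f_i)_a^2\le2L$ for each pair $a$.

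*Small eigenvalues.* Let $A$ be any set of $r$ pairs, and let $M_A$ be the corresponding principal submatrix. Apply Lem. 4 to the $2r$ points, and pull back along $u\mapsto(u,-u)$. We obtain a subspace of $\mathbb R^A$ of codimension at most $r/4$ on which $u^\top G_{t_l}u\le w\|u\|^2$ for all $l$, with $w\lesssim(\log L)^3$.

Impose also orthogonality to $\Delta f_i$ for $i\le r/4$. The projection $\Pi$ onto the resulting space has rank at least $r/2$, and $\|\Pi\Delta f_i\|^2\le w$ for every $i$. Hence
$$\lambda_{\min}(M_A)\le\frac2r\operatorname{tr}(\Pi M_A)\le\frac{2w}r\sum_{r/4<i\le rL}\pi_i+4L\pi_{rL}.$$
Let $\lambda_r=\max_{|A|=r}\lambda_{\min}(M_A)$. This sequence is nonincreasing, and summing the last display gives
$$\sum_r\lambda_r\le2w\big(1+\log(4L)\big)+4\lesssim(\log L)^4.$$

*Rounding.* We use an eigenvector walk similar to that of Larsen (2019). Start from $\zeta=0$, and let $A=\{a:|\zeta_a|<1\}$. Move along a bottom eigenvector of $M_A$ to one of the two points where the line leaves the cube $[-1,1]^A$, with probabilities that make the step mean zero. Repeat until $\zeta$ is a sign vector $\epsilon$.

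Let $e_r$ be the expected squared length of the step taken when $|A|=r$, counted as zero if there is no such step. Orthogonality of martingale increments gives $\mathbb E\,\epsilon^\top M\epsilon\le\sum_r\lambda_re_r$. Once $|A|\le r$, the quantity $\|\zeta\|^2$ can grow by at most $r$, so $e_1+\dots+e_r\le r$. Summation by parts gives $\sum_r\lambda_re_r\le\sum_r\lambda_r$. $\square$

**Halving for all bandwidths** Consider an even number $\nu\ge32$ of points. As in matching-based coresets (Phillips, 2013), we pair nearby points. Specifically, we repeatedly remove a closest remaining pair. Pairs of length zero contribute nothing.

For $c\in\mathbb Z$, let class $c$ consist of the pairs with squared length in $[\nu^c,\nu^{c+1})$. By the greedy choice, all points in classes $c$ and higher have mutual squared distances at least $\nu^c$. We sign the classes independently.

*A single class.* We claim that class $c$ has mean-zero signs with
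$$v(t)\le\Lambda\quad\text{for all }t\in[\nu^{-c-5},\nu^{1-c}],\qquad\text{where }\Lambda\asymp(\log\log\nu)^4.\tag{6}$$
Let $D=\lceil2\log\nu\rceil$. Cover the range of $\tau=\log t$ by $\lceil6\log\nu\rceil$ unit intervals, and place a grid of spacing $1/(4D^2)$ in each. Apply Lem. 5 to these $O(\log^3\nu)$ bandwidths, padded to a power of two.

For a unit vector $u$, the function $\varphi(\tau)=u^\top\Sigma^{1/2}G_{e^\tau}\Sigma^{1/2}u$ is analytic and bounded by $\nu^2$ on the strip $|\operatorname{Im}\tau|<\pi/2$. On each unit interval, Cauchy's estimate with radius $3/2$ shows that the degree $D$ Taylor polynomial $p$ at the midpoint is within $\nu^23^{-D}\le1$ of $\varphi$. Markov's polynomial inequality, $\sup|p'|\le2D^2\sup|p|$, gives $\sup|p|\le2\max_{\rm grid}|p|$. So $\sup|\varphi|\le2\max_{\rm grid}|\varphi|+3$, which proves (6).

At $t=\nu^{1-c}$, the off-diagonal kernel values in the class are at most $e^{-\nu}$, so $G_t\succeq I$. Hence (6) also implies $\Sigma\preceq\Lambda I$.

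*All classes.* Fix $t>0$ and $f\in\mathcal B_{\mathbf g_t}$. The variance of $\langle\epsilon,\Delta f\rangle$ is a sum over three groups of classes.

- At most seven classes have $t$ in the interval (6). They contribute at most $7\Lambda$.
- In classes with $t<\nu^{-c-5}$, each pair has $|(\Delta f)_a|^2\le2t\|z_a-z_a'\|^2\le2\nu^{-4}$. Together they contribute at most $1$.
- On the points of all classes with $t>\nu^{1-c}$, the kernel matrix is at most $2I$. So $\sum f(z)^2\le2$ over these points and $\sum(\Delta f)_a^2\le4$ over these pairs. They contribute at most $4\Lambda$.

The total variance is therefore $O((\log\log\nu)^4)$.

**Repeated halving** Apply this procedure with $\nu=2^\ell N$ for $\ell=m,\dots,1$. Round $\ell$ enters $\mathcal E_N(f)$ with weight $2^{-\ell}$. Thus
$$\big(\mathbb E\,\mathcal E_N(f)^2\big)^{1/2}\lesssim\sum_{\ell\ge1}2^{-\ell}\big(\log\log(2^\ell N)\big)^2\lesssim(\log\log N)^2.\qquad\square$$

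## F Proof of Thm. 4: Lower bound for every algorithm

The spectral density of a sinc kernel is uniform on $[-\theta,\theta]^d$. Rem. 1 gives $\Gamma_N^2\le1+d\log2$, and Thm. 1 gives the upper bound.

For the lower bound, we may assume that $d$ is large. Indeed, an input with $b/2$ copies of one point and all other points at a single distant location shows $\mathfrak P_N^{\rm fix}\ge\frac12$. As in the lower bounds for the cube maximal function, we use a product construction.

**The point set** Let $R=\lfloor c_0\sqrt{d/\log d}\rfloor$ for a small universal constant $c_0$, and let $d'=R\lfloor d/R\rfloor\ge d/2$. Let $h_1,\dots,h_{d'}$ take each of the values $\pi(R+1),\pi(R+2),\dots,2\pi R$ equally often. For $\beta\in\{0,1\}^{d'}$, let $z_\beta=(\beta_lh_l)_l$, padded with zeros. For $s\in\{\pm1\}^{d'}$, define
$$\chi_s(\beta)=\prod_ls_l^{\beta_l},\qquad q_\theta(s)=\prod_l\frac12\Big(1+s_l\frac{\sin(\theta h_l)}{\theta h_l}\Big).$$
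Then $q_\theta$ is a product probability distribution, and the kernel matrix is $\sum_sq_\theta(s)\chi_s\chi_s^\top$. In particular, if $q_\theta(s)\ge\omega$, then $\sqrt\omega\,\chi_s$ extends to a function in the unit ball of that kernel.

**Many distinguishable bandwidths** Let $\theta_i=1+i/R$ for $i\in[R-1]$. We have $\sin(\theta_i\pi(R+k))=(-1)^{R+k+i}\sin(\pi ik/R)$. Orthogonality of the discrete sine transform gives
$$\frac2{d'}\sum_l\sin(\theta_ih_l)\sin(\theta_jh_l)=\mathbf 1[i=j].$$
Under $q_{\theta_j}$, the statistic $Y_i=\frac2{d'}\sum_lh_l\sin(\theta_ih_l)s_l$ therefore has mean $\mathbf 1[i=j]/\theta_j$. By Hoeffding's inequality, it deviates from this mean by $\frac14$ or more with probability at most $2\exp(-d'/(512\pi^2R^2))$.

The sets
$$A_j=\{s:Y_j>\tfrac14\text{ and }Y_i<\tfrac14\text{ for all }i\ne j\}$$
are disjoint. For small enough $c_0$, a union bound gives $q_{\theta_j}(A_j)\ge\frac34$.

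**A common level** Put $u_j=2^{d'}q_{\theta_j}$. Under $q_{\theta_j}$, we have $\mathbb P(u_j<\frac18)\le\frac18$ and
$$\mathbb Eu_j=\prod_l\Big(1+\frac{\sin^2(\theta_jh_l)}{(\theta_jh_l)^2}\Big)\le e^{d/R^2}\le d^{C}$$
for a universal constant $C$. So the part of $A_j$ on which $\frac18\le u_j\le8d^C$ has $q_{\theta_j}$-mass at least $\frac12$.

These masses total at least $(R-1)/2$, and the probabilities $q_{\theta_j}(s)$ involved lie in $O(\log d)$ dyadic ranges. Choose the range $[\omega,2\omega)$ that carries the most mass, and discard the all-ones vector if it occurs. We obtain a set $A$ of $r\le2^d\le N$ nontrivial characters such that $\max_jq_{\theta_j}(s)\ge\omega$ on $A$ and
$$r\omega\gtrsim\frac R{\log d}\gtrsim\frac{\sqrt d}{(\log d)^{3/2}}.$$

**The hard input** For uniform $\beta$, let $v=\sqrt{\omega/r}\,(\chi_s(\beta)-1)_{s\in A}$. Orthogonality of characters gives $\mathbb Evv^\top\succeq(\omega/r)I$. Lem. 1 yields distinct nonzero $\beta^{(1)},\dots,\beta^{(r)}$ and weights $w_i\in\{0,\frac12\}$. Let the input contain $bw_i$ copies of $z_{\beta^{(i)}}$ for each $i$, with all remaining points at the origin.

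Consider any multiset of $N$ input points, and let $c_i$ be its number of copies of $z_{\beta^{(i)}}$. Then
$$\frac1r\sum_{s\in A}\mathcal E_N(\sqrt\omega\,\chi_s)^2=\Big\|\sum_i(w_i-c_i)v_i\Big\|^2\ge\frac{r\omega}{196}.$$
Taking expectations, some fixed function $\sqrt\omega\,\chi_s$ has root mean squared error at least $\sqrt{r\omega}/14\gtrsim d^{1/4}(\log d)^{-3/4}$. $\square$
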